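# The Approximation Threshold for Teaching Randomized Learners with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The present paper studies how well optimal teaching times in Balbach and Zeugmann's model of *randomized learners* can be approximated in polynomial time. Let $n$ be the size of the concept class. For learners with infinite memory, the best achievable factor was known to lie between about $\frac12\ln n$ and $2\ln n$, provided that $\mathcal{NP}$ has no slightly superpolynomial algorithms. We show that it is asymptotically $\ln n$, with and without feedback: greedy teachers achieve $\ln n+2$, and achieving $(1-\epsilon)\ln n$ is $\mathcal{NP}$-hard.

Furthermore, we extend the result to learners with feedback that remember only their last $\mu$ examples. The threshold remains $\ln n$ for $\mu\ge n/\ln n$. For $n^\delta\le\mu\le n/\ln n$ it lies, up to lower order terms, between $n/(e\mu)$ and $n/\mu$.

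Finally, determining the optimal teaching time exactly is shown to be $\mathcal{PSPACE}$-complete for learners with infinite memory and feedback.

*Key words:* Algorithmic teaching, randomized learners, greedy algorithms, hardness of approximation

## 1. Introduction

A tutor who hears a wrong answer has little time to plan the rest of the lesson. Usually she picks a counterexample that also rules out as many other misconceptions as possible, and then listens again. How much does she lose compared with a perfect plan? Could a better plan be found with reasonable effort? And do the answers change if the student is forgetful?

In the teaching dimension model of Shinohara and Miyano [1] and of Goldman and Kearns [2], the first two questions are settled. Finding a smallest teaching set is equivalent to `SET-COVER` [1, 2, 3]. Hence, for a class of $n$ concepts, the greedy algorithm analyzed by Johnson [4] and Lovász [5] loses a factor of at most $\ln n+1$. Feige [6] ruled out the factor $(1-\epsilon)\ln n$ unless $\mathcal{NP}\subseteq DTime(n^{O(\log\log n)})$. Dinur and Steurer [7], building on Moshkovitz [8], proved this factor to be $\mathcal{NP}$-hard.

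In that model, however, listening to the student is of no use. Balbach and Zeugmann [9] therefore introduced a learner that remembers its last $\mu$ examples and draws a random consistent hypothesis whenever its current one is refuted. The optimal expected teaching time is denoted by $E^+_\mu$ if the teacher sees the hypotheses and by $E^-_\mu$ otherwise.

Their main complexity result says that $E^+_\infty$ and $E^-_\infty$ cannot be approximated within $\frac12(1-\epsilon)\ln(n-1)$ under Feige's assumption [9, Theorems 15 and 16]. It rests on the fact that both quantities lie between half the teaching dimension and the teaching dimension [9, Lemma 12]. The same fact yields an approximation within $2(\ln n+1)$. So a factor of two is lost on either side, and the argument gives no approximation for small memories.

Related work concerns other learners or other objectives. Balbach and Zeugmann [10] proved $\mathcal{NP}$-hardness for memoryless learners without feedback. Singla *et al.* [11] analyzed greedy teaching of noise-tolerant stochastic learners, where the goal is a small expected error. Chen *et al.* [12] gave conditions under which a greedy adaptive teacher is within a logarithmic factor of the optimal *worst case* time. We are not aware of any improvement of the above bounds for $E^+_\infty$.

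We obtain the following results.

1. For infinite memory the threshold is $\ln n$, with and without feedback. Greedy teachers achieve the factor $\ln n+2$ (Theorem 6), while the factor $(1-\epsilon)\ln n$ is $\mathcal{NP}$-hard (Theorem 9).
2. With feedback and any memory size $\mu$, the greedy teacher achieves $(1+o(1))\max\{\ln n,\,n/\mu\}$ (Theorem 7). This is asymptotically optimal for $\mu\ge n/\ln n$ (Theorem 9). For $n^\delta\le\mu\le n/\ln n$, where $\delta>0$ is fixed, it is optimal up to a factor of $e$ (Theorem 11).
3. Deciding whether $E^+_\infty$ is at most a given number is $\mathcal{PSPACE}$-complete (Theorem 14).

All three results start from one observation. A learner is unlikely to guess the target while many concepts are still consistent. Quantitatively, the expected number of concepts consistent *at the moment of success* is at most the expected teaching time. Thus every teacher produces a partial cover that uses few examples and misses few concepts. This allows us to replace the teaching dimension by a linear program, and the factor of two turns into an additive term.

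Several ingredients come from elsewhere. The linear program is a version of the usual relaxation of partial set cover, and our logarithmic potential adapts the classical greedy analysis [4, 5]. Averaging over copies of Feige's coverage instances by convexity appears in Kapralov, Post, and Vondrák [13]. Stochastic satisfiability was used by Papadimitriou *et al.* [14] for online problems with a fixed arrival order. Our learner proposes hypotheses in random order, so we impose an order by decreasing weights, as in Smith's scheduling rule [15]. Teng and Yang [16] prove hardness results for online matching in random order. As in our reduction, most of their arrivals only contribute a baseline value.

Section 2 recalls the model, and Section 3 makes the above observation precise. Greedy teachers are analyzed in Section 4 and the lower bounds are shown in Section 5. Exact computation is the subject of Section 6, and Section 7 lists what remains open.

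## 2. Preliminaries

Let $X$ be a finite domain, let $\mathcal C$ be a class of $n\ge2$ concepts over $X$, and let $c^*\in\mathcal C$ be the target. The other concepts are called *wrong*. By an *example* we always mean a pair $z=(x,c^*(x))$ with $x\in X$. We write $K_z$ for the set of concepts in $\mathcal C$ inconsistent with $z$, and we say that $z$ *eliminates* them.

The *version space* of a collection of examples consists of the concepts that none of them eliminates. A *teaching set* is a set of examples with version space $\{c^*\}$.

### 2.1. The Teaching Model

**Definition 1 ([9]).** Let $\mu\in\{1,2,\dots\}\cup\{\infty\}$. The learner $\mathcal L_\mu$ starts with a hypothesis $h_0=init$ that counts as inconsistent with all examples. In round $t\ge1$ it receives an example $z_t$. Its *memory* $\boldsymbol s_t$ then consists of the last $\min\{t,\mu\}$ examples. Let $V_t$ be the version space of $\boldsymbol s_t$ and let $v_t=|V_t|$.

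If $z_t$ is inconsistent with $h_{t-1}$, then $h_t$ is chosen uniformly at random from $V_t$, and we call round $t$ a *draw*. Otherwise $h_t=h_{t-1}$.

Let $\tau$ be the first round with $h_\tau=c^*$. There are no draws after round $\tau$. A teacher *with feedback* chooses $z_t$ as a function of $(\boldsymbol s_{t-1},h_{t-1})$, and a teacher *without feedback* chooses it as a function of $t$. The infima of $\mathbb E[\tau]$ over these two kinds of teachers are $E^+_\mu$ and $E^-_\mu$, respectively. Only teachers with $\mathbb E[\tau]<\infty$ need to be considered. We denote by $\mathcal F_t$ the history up to and including $z_t$, but excluding $h_t$.

Since $h_t\in V_t$ for all $t\ge1$, listing a teaching set that fits into the memory always succeeds. This gives the following bound.

**Fact 1.** *If there is a teaching set of size $k\le\mu$, then $E^+_\mu\le k$ and $E^-_\mu\le k$.*

### 2.2. The Computational Problem

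The input is the binary matrix of $\mathcal C$ with the target marked. An algorithm *approximates $E$ within $\rho$* if it outputs a rational number $A$ with $E\le A\le\rho E$. If the memory size is a function $\mu(n)$, we assume it to be computable in time polynomial in $n$.

Theorems 15 and 16 of [9] are formulated with an error factor of $\frac12\sqrt{(1-\epsilon)\ln(n-1)}$ in each direction. In that format, our first result replaces the coefficient $\frac12$ by $1$ and shows that no larger constant is possible.

Our reductions describe concept classes by their sets $K_z$.

**Fact 2.** *Given a finite nonempty set $W$ and a list of subsets of $W$, one can construct in polynomial time a class and a target with the following properties. The wrong concepts correspond bijectively to $W$, and the sets $K_z$ are the listed sets together with all singletons.*

*Proof.* Introduce one instance for each listed set and each singleton, and let $c^*=\emptyset$. The concept for $w\in W$ consists of the instances whose sets contain $w$. The singletons make all concepts distinct. □

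## 3. The Version Space at the Moment of Success

The results of this section hold for every memory size and every teacher, even one that uses the entire history.

**Lemma 3.** *For each $t$, let $f_t\ge0$ be determined by $\mathcal F_t$. Then*
$$\mathbb E[f_\tau]=\mathbb E\Big[\sum_{t\text{ is a draw}}\frac{f_t}{v_t}\Big].$$
*In particular, $\mathbb E[v_\tau]$ equals the expected number of draws, and thus $\mathbb E[v_\tau]\le\mathbb E[\tau]$.*

*Proof.* Whether round $t$ is a draw is determined by $\mathcal F_t$. Given $\mathcal F_t$, the probability of $\tau=t$ is $1/v_t$ in a draw and $0$ otherwise. Multiply by $f_t$, take expectations, and sum over $t$. For the second statement set $f_t=v_t$. □

**Definition 2.** Let $\Lambda$ be the least $\lambda$ for which there are nonnegative reals $x_z$ and $y_h$ such that
$$\sum_z x_z\le\lambda,\qquad \sum_{h\in\mathcal C}y_h\le\lambda,\qquad y_h+\sum_{z:\,h\in K_z}x_z\ge1\quad\text{for all }h\in\mathcal C .$$

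The number $\Lambda$ is computable in polynomial time by linear programming. The constraint for $c^*$ gives $\Lambda\ge1$, and setting all $y_h=1$ gives $\Lambda\le n$.

**Lemma 4.** *For all $\mu$ we have $\Lambda\le E^+_\mu$ and $\Lambda\le E^-_\mu$.*

*Proof.* Fix a teacher and set $x_z=\Pr(z\text{ occurs in }\boldsymbol s_\tau)$ and $y_h=\Pr(h\in V_\tau)$. Each concept lies in $V_\tau$ or is eliminated by an example of $\boldsymbol s_\tau$, so the covering constraints hold. Moreover, $\sum_zx_z\le\mathbb E[\tau]$, and $\sum_hy_h=\mathbb E[v_\tau]\le\mathbb E[\tau]$ by Lemma 3. □

For instance, suppose that every example eliminates exactly one concept. Then the teaching dimension is $n-1$, whereas $\Lambda=n/2$. The latter is the exact value of $E^+_\infty$ (cf. [9, Equation (5)]).

Next we bound the progress available to a teacher who must refute the current hypothesis. For $V\subseteq\mathcal C$ and a wrong concept $h\in V$ let
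$$\kappa_V(h)=\max\{|K_z\cap V| \mid h\in K_z\},$$
and let $\kappa_V(c^*)=0$.

**Lemma 5.** *Let $V\subseteq\mathcal C$ and $v=|V|>\Lambda$. Then*

1. *some example eliminates at least $(v-\Lambda)/\Lambda$ concepts of $V$;*
2. *$\sum_{h\in V}\kappa_V(h)\ge(v-\Lambda)^2/\Lambda$.*

*Proof.* Take an optimal solution in Definition 2 and put $w_h=\max\{0,1-y_h\}$. Then $w_{c^*}=0$ and
$$w_h\le\min\Big\{1,\sum_{z:\,h\in K_z}x_z\Big\},\qquad\sum_{h\in V}w_h\ge v-\Lambda .$$
Hence $v-\Lambda\le\sum_zx_z|K_z\cap V|$, which implies Assertion (1).

Now let $h$ range over the wrong concepts in $V$. We have
$$\sum_h\frac{w_h}{\kappa_V(h)}\le\sum_zx_z\sum_{h\in K_z\cap V}\frac1{|K_z\cap V|}\le\Lambda .$$
By the Cauchy–Schwarz inequality,
$$(v-\Lambda)^2\le\Big(\sum_h\frac{w_h}{\kappa_V(h)}\Big)\Big(\sum_hw_h\kappa_V(h)\Big)\le\Lambda\sum_h\kappa_V(h).$$
This is Assertion (2). □

## 4. Greedy Teachers

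Greedy teachers for $\mu=1$ are defined in [9, Definition 4]. The definition extends to all memory sizes.

**Definition 3.** Suppose the current hypothesis is $h\ne c^*$. Among the examples inconsistent with $h$, the *greedy teacher* $T^g$ presents one that minimizes the size of the next version space. Ties are broken by a fixed order.

This teacher runs in polynomial time per round, and each of its rounds up to $\tau$ is a draw. Without feedback we use the *greedy teaching set*. It is built by repeatedly adding an example that eliminates the largest number of remaining concepts.

### 4.1. Learners with Infinite Memory

**Theorem 6.** *The expected time in which $T^g$ teaches $\mathcal L_\infty$ and the size $G$ of the greedy teaching set are both at most*
$$\Lambda\Big(\ln\frac n\Lambda+2\Big).$$
*Consequently, $T^g$ is within a factor of $\ln n+2$ of the optimal teacher, and $G$ approximates both $E^+_\infty$ and $E^-_\infty$ within $\ln n+2$.*

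*Proof.* Define
$$\varphi(v)=\begin{cases}v,&\text{if }0\le v\le2\Lambda;\\[2pt] 2\Lambda+\Lambda\ln\dfrac{v-\Lambda}{\Lambda},&\text{if }v>2\Lambda.\end{cases}$$
This function is increasing and concave. Since $\Lambda\le n$, we have $\varphi(n)\le\Lambda(\ln(n/\Lambda)+2)$. By concavity,
$$\varphi(v)-\varphi(v-\kappa)\ge\frac{\kappa\Lambda}{v-\Lambda}\qquad\text{for }v>2\Lambda\text{ and }0\le\kappa\le v.\tag{1}$$

Consider a step in the construction of the greedy teaching set at which $v\ge2$ concepts remain. The step lowers $\varphi(v)$ by at least $1$. For $v\le2\Lambda$ this holds because some concept is eliminated. For $v>2\Lambda$ it follows from (1) and Lemma 5, Assertion (1). Thus $G\le\varphi(n)$.

For $T^g$, let $\Psi_t=\varphi(v_t)$ if $\tau\ge t$, and let $\Psi_t=0$ otherwise. Fix a history $\mathcal F_t$ with $\tau\ge t$, and write $V=V_t$ and $v=v_t$. The hypothesis $h_t$ is uniform on $V$. If it is wrong, then $v_{t+1}=v-\kappa_V(h_t)$. Therefore
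$$\mathbb E[\Psi_t-\Psi_{t+1}\mid\mathcal F_t]=\frac1v\Big(\varphi(v)+\sum_{h\in V\setminus\{c^*\}}\big(\varphi(v)-\varphi(v-\kappa_V(h))\big)\Big).$$
If $v\le2\Lambda$, this is at least $\varphi(v)/v=1$. If $v>2\Lambda$, then by (1) and Lemma 5, Assertion (2), it is at least $(2\Lambda+v-\Lambda)/v\ge1$. Summing over $t$ yields
$$\mathbb E[\tau]=\sum_{t\ge1}\Pr(\tau\ge t)\le\varphi(n).$$
The consequences follow from Fact 1, Lemma 4, and $\Lambda\ge1$. □

### 4.2. Learners with Finite Memory

With finite memory, eliminated concepts return to the version space, and the potential may increase. However, no concept can return twice within $\mu$ rounds. This limits the total number of eliminations. By Lemma 5, it then also limits the average size of the version space.

**Theorem 7.** *Let $\mu$ be finite and let $M=\max\{2,\ln n,n/\mu\}$. Then $T^g$ teaches $\mathcal L_\mu$ in expected time at most*
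$$(M+8\ln M+8)\,\Lambda .$$
*Consequently, $E^+_\mu\le(M+8\ln M+8)E^+_\infty$, and $E^+_\mu$ can be approximated within $M+8\ln M+9$ in polynomial time.*

*Proof.* Every round succeeds with probability at least $1/n$, so $T=\mathbb E[\tau]$ is finite. Put
$$m=n/\mu,\qquad p=\Pr(\tau>\mu),\qquad R=\mathbb E[\max\{\tau-\mu,0\}].$$
The first $\mu$ rounds proceed as for infinite memory. Hence Theorem 6 gives
$$T-R=\mathbb E[\min\{\tau,\mu\}]\le\Lambda(\ln(n/\Lambda)+2).\tag{2}$$

**Claim.** *In every run, $\sum_{\mu<t\le\tau}\kappa_{V_t}(h_t)\le m\tau$.*

*Proof.* The term for $t=\tau$ vanishes. For $\mu<t<\tau$, let $V'_t\supseteq V_t$ be the version space of the $\mu-1$ examples $z_{t-\mu+2},\dots,z_t$, and let $A_t=V'_t\cap K_{z_{t+1}}$. Then $V_{t+1}=V'_t\setminus A_t$, and the greedy choice ensures $|A_t|\ge\kappa_{V_t}(h_t)$.

If $t<t'<t+\mu$, then $z_{t+1}$ is among the examples defining $V'_{t'}$, so $A_t\cap A_{t'}=\emptyset$. Thus a block of at most $\mu$ consecutive indices contributes at most $n$ to the sum. The indices $\mu<t<\tau$ can be split into at most $\tau/\mu$ such blocks. □ (Claim)

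Given $\mathcal F_t$ with $\tau\ge t$, the expectation of $\kappa_{V_t}(h_t)$ is at least $v_t/\Lambda-2$. This is trivial for $v_t\le\Lambda$ and follows from Lemma 5, Assertion (2), otherwise. Together with the claim we obtain
$$\mathbb E\Big[\sum_{\mu<t\le\tau}v_t\Big]\le2\Lambda R+\Lambda mT .$$
On the other hand, Lemma 3 applied to the indicator of $t>\mu$ gives
$$\mathbb E\Big[\sum_{\mu<t\le\tau}\frac1{v_t}\Big]=p .$$
The Cauchy–Schwarz inequality now yields $R^2\le p(2\Lambda R+\Lambda mT)$, and hence $R\le2\Lambda+\sqrt{p\Lambda mT}$. Set $\rho=T/\Lambda$ and $L=\ln(n/\Lambda)+4$. Using (2), we arrive at
$$\rho\le L+\sqrt{pm\rho}.\tag{3}$$

*Case 1.* $n/\Lambda\le M^4$.

Since $\sqrt{pm\rho}\le(m+\rho)/2$, Inequality (3) gives $\rho\le m+2L\le M+8\ln M+8$.

*Case 2.* $n/\Lambda>M^4$.

By Markov's inequality, $p\le T/\mu=\rho m\Lambda/n\le\rho m/M^4$. Thus $\sqrt{pm\rho}\le\rho m/M^2\le\rho/M$. Since $L\le M+4$ and $M\ge2$, Inequality (3) gives
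$$\rho\le\frac{M(M+4)}{M-1}\le M+10\le M+8\ln M+8 .$$

This proves the bound on $T$. The consequences follow from Lemma 4. The approximation algorithm outputs $\Lambda$ times a rational number between $M+8\ln M+8$ and $M+8\ln M+9$. □

## 5. Hardness of Approximation

Throughout this section, $0<\epsilon<1$ is fixed.

### 5.1. Large Memory

We start from the following gap version of the hardness of `SET-COVER`.

**Theorem 8 (Dinur and Steurer [7], Moshkovitz [8]).** *Let $\eta>0$. Given a family $\mathcal S$ of sets with union $U$ and an integer $k$, it is $\mathcal{NP}$-hard to distinguish the case that $k$ members of $\mathcal S$ cover $U$ from the case that every cover has more than $(1-\eta)k\ln|U|$ members.*

A teacher can beat the teaching dimension only through lucky guesses of the learner. Replicating the wrong concepts makes such luck negligible.

**Theorem 9.** *Let $\mu=\infty$ or, more generally, let $\mu(n)\ge n/\ln n$ for all large $n$. Then it is $\mathcal{NP}$-hard to approximate $E^+_\mu$ within $(1-\epsilon)\ln n$. The same holds for $E^-_\mu$.*

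*Proof.* Take an instance from Theorem 8 with $\eta=\epsilon/2$, and let $k^*$ be the size of a smallest cover. We may assume that $u=|U|$ is large and that $k\le u$. Put $b=\lceil\log_2u\rceil^2$. Apply Fact 2 to $W=U\times\{1,\dots,b\}$ and the sets $S\times\{1,\dots,b\}$ for $S\in\mathcal S$. Then $n=bu+1$, so $\ln n=(1+o(1))\ln u$ and $\mu(n)\ge u$.

If $k^*\le k$, then both optimal teaching times are at most $k$ by Fact 1.

For the converse, consider any teacher. For each example there is a member of $\mathcal S$ such that the example eliminates only copies of elements of that member. Choose such a member for every example in $\boldsymbol s_\tau$. These at most $\tau$ sets miss at least $k^*-\tau$ elements, because each missed element can be covered by one further set. All $b$ copies of a missed element lie in $V_\tau$. Thus $v_\tau\ge b(k^*-\tau)$, that is,
$$\frac{b\tau+v_\tau}{b+1}\ge\frac b{b+1}\,k^*\tag{4}$$
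in every run. By Lemma 3, the left side has expectation at most $\mathbb E[\tau]$. On a negative instance the right side is at least $(1-\epsilon/2-o(1))k\ln n$, which exceeds $(1-\epsilon)k\ln n$. So an approximation within $(1-\epsilon)\ln n$ separates the two cases. □

### 5.2. Small Memory

If the memory has just enough room for an optimal teaching set, then a teacher who cannot find such a set may have to leave a constant fraction of all concepts consistent. To exploit this, we use Feige's theorem on maximum coverage in the form recorded in [13, Section 2].

**Theorem 10 (Feige [6]).** *For all $c,\eta>0$ there is a constant $s$ such that, given a set $U$, a family $\mathcal S$ of $s$-element subsets of $U$, and an integer $k$, it is $\mathcal{NP}$-hard to distinguish the following cases.*

*(a) Some $k$ pairwise disjoint members of $\mathcal S$ cover $U$.*

*(b) For all $j\le ck$, any $j$ members of $\mathcal S$ cover at most $(1-(1-1/k)^j+\eta)|U|$ elements.*

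**Theorem 11.** *Let $\delta>0$, let $\mu(n)\ge n^\delta$ for all large $n$, and let $\mu(n)=o(n)$. Then it is $\mathcal{NP}$-hard to approximate $E^+_\mu$ within*
$$(1-\epsilon)\frac{n}{e\,\mu(n)} .$$

*Proof.* Use Theorem 10 with $\eta=\epsilon/(2e)$ and $c=\ln(1/\eta)$. We may assume that $\mathcal S$ covers $U$ and that $|U|=sk$, since otherwise (a) fails. We may also assume that $k$ is large. In Case (b), any $j$ members of $\mathcal S$ miss at least $((1-1/k)^j-\eta)|U|$ elements. This holds for all $j\ge0$, because the bound is negative for $j>ck$.

Fix an integer $a\ge2/\delta$ and put $n=k^a$, $\mu=\mu(n)$, and $q=\lfloor\mu/k\rfloor$. Then $q\ge k$ and $\mu/q\le k+1$. Form $q$ disjoint copies of $(U,\mathcal S)$, and let $U'$ be the union of their ground sets. We have $|U'|=qsk\le s\mu=o(n)$.

Assign $n-1$ wrong concepts to the points of $U'$ so that each point receives at least $b=\lfloor(n-1)/|U'|\rfloor$ of them. Note that $b|U'|=(1-o(1))n$. For each set in each copy of $\mathcal S$, list the set of all concepts assigned to its points, and apply Fact 2.

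In Case (a) there is a teaching set of size $qk\le\mu$. Hence $E^+_\mu\le\mu$.

In Case (b) consider any memory content. Each example eliminates only concepts assigned to the points of one set in one copy. Let $j_i$ be the number of memorized examples belonging to copy $i$, so that $\sum_ij_i\le\mu$. By convexity, the version space has size at least
$$b|U|\sum_{i=1}^q\Big(\big(1-\tfrac1k\big)^{j_i}-\eta\Big)\ \ge\ b|U'|\Big(\big(1-\tfrac1k\big)^{k+1}-\eta\Big)=\Big(1-\frac\epsilon2-o(1)\Big)\frac ne .\tag{5}$$
In particular, this bounds $v_\tau$ from below. Lemma 3 gives $E^+_\mu>(1-\epsilon)n/e$, and the two cases are separated. □

These theorems concern the computation of a number, but the same limits apply to the teachers themselves.

**Corollary 12.** *Unless $\mathcal{NP}=\mathcal{RP}$, no teacher running in polynomial time per round is always within the factor of Theorem 9 or of Theorem 11 of the optimum, for the respective memory sizes.*

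*Proof.* On positive instances, such a teacher has $\mathbb E[\tau]\le\beta$, where $\beta=(1-\epsilon)k\ln n$ or $\beta=(1-\epsilon)n/e$, respectively. Let $Y$ be the left side of (4) in the first case, and let $Y=v_\tau$ in the second. Then $\mathbb E[Y]\le\beta$ by Lemma 3. By Markov's inequality, with a positive probability depending only on $\epsilon$, a simulated run ends within $O(\beta/\epsilon)$ rounds and has $Y<(1+\epsilon/4)\beta$. By (4) and (5), this never happens on large negative instances. □

## 6. Computing the Optimal Teaching Time Exactly

Backward induction computes $E^+_\infty$ in exponential time [9, Section 4.3]. We now determine the complexity of this problem.

A *stochastic formula* is a CNF formula whose variables $\xi_1,\dots,\xi_d$ are each declared *existential* or *random*. For a full assignment, $val(\sigma_1,\dots,\sigma_d)$ is $1$ if the formula is satisfied and $0$ otherwise. Going backwards, $val(\sigma_1,\dots,\sigma_{i-1})$ is the maximum of the values of its two extensions if $\xi_i$ is existential, and their mean if $\xi_i$ is random. The *value* of the formula is that of the empty assignment.

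**Theorem 13 (Shamir [17]; cf. Condon *et al.* [18]).** *It is $\mathcal{PSPACE}$-hard to distinguish stochastic formulas of value $1$ from those of value at most $1/2$.*

This is the theorem that $\mathcal{PSPACE}$ has public-coin interactive proofs with perfect completeness. The verifier's final test is written as a CNF formula with auxiliary existential variables.

**Theorem 14.** *Given a class, a target, and a rational number $\theta$, it is $\mathcal{PSPACE}$-complete to decide whether $E^+_\infty\le\theta$. Moreover, for every $\epsilon>0$ it is $\mathcal{PSPACE}$-hard to approximate $E^+_\infty$ within $1+n^{-\epsilon}$.*

*Proof.* By the characterization of optimal teachers [9, Lemma 11], we have $E^+_\infty=1+\min_zH(\mathcal C\setminus K_z)$, where
$$H(V)=\frac1{|V|}\sum_{h\in V\setminus\{c^*\}}\Big(1+\min_{z:\,h\in K_z}H(V\setminus K_z)\Big).$$
The recursion has depth at most $n$. By induction, $|V|!\,H(V)$ is an integer of value at most $n\cdot n!$. Thus $E^+_\infty$ is computable in polynomial space.

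For hardness, take a stochastic formula with $d$ variables and $r\ge1$ clauses. By adding a variable we may assume that $\xi_1$ is existential. Fix an integer $a\ge\max\{2,3/\epsilon\}$ and put
$$\ell=4rd+1,\qquad b=r+\sum_{i=2}^\ell\ell(\ell+1-i),\qquad N=20\ell^2b^2 .$$
There are three kinds of wrong concepts:

- $N$ *tokens*, half of them labeled $0$ and half labeled $1$;
- the members of disjoint *groups* $D_1,\dots,D_\ell$, where $|D_1|=N^a$ and $|D_i|=\ell(\ell+1-i)$ for $i\ge2$;
- one concept for each clause.

The tokens will supply the random bits, and the groups will force the order of the variables. For $\sigma\in\{0,1\}$ let
$$A_{i,\sigma}=\begin{cases}D_i\cup\{\text{clauses satisfied by }\xi_i=\sigma\},&\text{if }i\le d;\\ D_i,&\text{if }d<i<\ell;\\ D_\ell\cup\{\text{all clauses}\},&\text{if }i=\ell.\end{cases}$$
For each token $p$, each $i$, and each $\sigma$ there is an example $z(p,i,\sigma)$ eliminating $\{p\}\cup A_{i,\sigma}$, subject to one restriction: if $i\le d$ and $\xi_i$ is random, then $\sigma$ must be the label of $p$. Fact 2 adds the singletons and yields the class in polynomial time.

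Call round $t\le\ell$ *regular* if $z_t=z(p,t,\sigma_t)$ for some $p$ and $\sigma_t$. Let $b_t$ be the number of group members and clauses in $V_t$. Define $\gamma_t=b_t/v_t$ if round $t$ is a draw and $\gamma_t=1$ otherwise, and let $\Gamma=\sum_{t\le\tau}\gamma_t$.

**Claim 1.** *Every teacher satisfies $2\mathbb E[\tau]\ge N+1+\mathbb E[\Gamma]$. Equality holds if each round up to $\tau$ eliminates a new token.*

*Proof.* An example eliminates at most one token. So $v_\tau\ge1+(N-\tau)+b_\tau$, with equality in the stated case. Let $J$ count the rounds up to $\tau$ that are not draws. Lemma 3 gives $\mathbb E[\tau]=\mathbb E[v_\tau]+\mathbb E[J]$ and $\mathbb E[\Gamma]=\mathbb E[b_\tau]+\mathbb E[J]$. Combining these three relations proves the claim. □ (Claim 1)

We need three estimates. First, let
$$\Delta=\sum_{t=1}^\ell\sum_{i>t}|D_i| .$$
Then $\Delta\le(\ell-1)b$, and hence $\Delta+\ell\le\ell b$.

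Second, each example touches at most one group, and each group has at least $\ell$ members. After $t<\ell$ rounds, at least $N-t$ tokens and one entire group remain. Thus
$$v_t\ge N\qquad\text{for }t<\ell.\tag{6}$$

Third, suppose that the first round is regular. Then $b_t\le b$ for all $t\ge1$. Let $B$ be the event that one of $h_1,\dots,h_\ell$ is not a token. A union bound over the draws gives
$$\Pr(B)\le\frac{\ell(b+1)}{N-\ell}\le\frac{2\ell b}N=\frac1{10\ell b}.\tag{7}$$

**Claim 2.** *If the formula has value $1$, then some teacher with feedback attains equality in Claim 1 and has $N\,\mathbb E[\Gamma]\le\Delta+rd+\frac1{10}$.*

*Proof.* The teacher presents the example $z(p,i,\sigma)$ chosen as follows.

- If the hypothesis is a token, then $p$ is this token. Otherwise $p$ is the first token not yet eliminated.
- If the hypothesis lies in $D_j$, then $i=j$. If it is a clause, then $i=\ell$. Otherwise $i$ is the least index of a remaining group, or $\ell$ if no group remains.
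- If $i\le d$, the variable $\xi_i$ is existential, and the past consists of exactly $i-1$ rounds, all regular, then $\sigma$ maximizes $val(\sigma_1,\dots,\sigma_{i-1},\sigma)$. Otherwise $\sigma$ is the label of $p$.

A clause can remain only while $D_\ell$ remains. So, until success, each of the first $\ell$ rounds eliminates a new group, and $b_t=0$ for $\ell\le t\le\tau$. Each round up to $\tau$ is a draw and eliminates a new token.

Outside $B$, the first $\ell$ rounds are regular and the value of the partial assignment stays $1$. Hence all clauses are eliminated by round $d$, and $\sum_{t\le\tau}b_t\le\Delta+rd$. On $B$ this sum is at most $\ell b$. The claim follows from (6) and (7). □ (Claim 2)

**Claim 3.** *If the formula has value at most $1/2$, then every teacher has $N\,\mathbb E[\Gamma]\ge\Delta+2rd-\frac15$.*

*Proof.* If the first round is not regular, then $b_1\ge N^2-1\ge N+1$. Hence $\gamma_1\ge1/2$, which suffices. So assume that the first round is regular.

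For $t\le d$, let $I_t$ be the event that rounds $1,\dots,t$ are regular draws and that $h_1,\dots,h_{t-1}$ are tokens. Put $Y_t=val(\sigma_1,\dots,\sigma_t)$ on $I_t$, and $Y_t=0$ elsewhere. Then $Y_1\le1/2$, since $\xi_1$ is existential.

For $t<d$ we have $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t$. Indeed, if $\xi_{t+1}$ is existential, then $Y_{t+1}\le Y_t$ in every run. Suppose that $\xi_{t+1}$ is random. On $I_{t+1}$ the example $z_{t+1}$ eliminates the token $h_t$, so $\sigma_{t+1}$ is the label of $h_t$. By (6), the draw in round $t$ produces each label with probability at most $(N/2)/v_t\le1/2$. This proves the inequality, and thus $\mathbb E[Y_d]\le1/2$.

Let $N'=N+b+1$, which bounds every $v_t$ from above. We show that outside $B$,
$$N'\,\Gamma\ge\Delta+(\ell-1)(1-Y_d).\tag{8}$$
Outside $B$ we have $\tau>\ell$. If one of the first $\ell$ rounds is not a draw, then $\Gamma\ge1$ and (8) holds. Otherwise $N'\Gamma\ge\sum_{t\le\ell}b_t$. The group sizes decrease and each example touches at most one group, so
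$$b_t\ge\sum_{i>t}|D_i|\qquad\text{for }t\le\ell.\tag{9}$$

*Case 1.* One of the first $\ell$ rounds is not regular.

Let $t$ be the first such round. Before it, the groups $D_t,\dots,D_\ell$ are intact. The example $z_t$ eliminates at most $|D_t|-\ell+1$ of their members. Hence (9) holds for this $t$ with a surplus of at least $\ell-1$, and (8) follows.

*Case 2.* The first $\ell$ rounds are regular.

If $Y_d=1$, then (9) implies (8). If $Y_d=0$, then $\sigma_1,\dots,\sigma_d$ falsify some clause. This clause belongs to $V_1,\dots,V_{\ell-1}$ in addition to the groups counted in (9). Again (8) follows.

Taking expectations and using (7), we obtain
$$N'\,\mathbb E[\Gamma]\ge\Delta+\frac{\ell-1}2-\Pr(B)(\Delta+\ell)\ge\Delta+2rd-\frac1{10}.$$
Finally, $N/N'\ge1-2b/N$ and $\Delta+2rd\le\ell b$. So replacing $N'$ by $N$ lowers the bound by at most $2\ell b^2/N\le1/10$. □ (Claim 3)

To finish the proof, set
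$$\theta=\frac{N+1}2+\frac{\Delta+rd+1/10}{2N}\le N .$$
If the formula has value $1$, then $E^+_\infty\le\theta$ by Claims 1 and 2. If it has value at most $1/2$, then Claims 1 and 3 give
$$E^+_\infty\ge\theta+\frac{rd-3/10}{2N}>\theta\Big(1+\frac1{3N^2}\Big).$$
Since $n>N^a$, we have $n^{-\epsilon}<N^{-3}<1/(3N^2)$. Both hardness assertions now follow from Theorem 13. □

## 7. Conclusions and Future Work

For randomized learners with infinite memory and feedback, planning a perfect lesson is $\mathcal{PSPACE}$-hard. The greedy teacher loses a factor of at most $\ln n+2$, and no efficient teacher has a better leading term unless $\mathcal{NP}=\mathcal{RP}$. Forgetting does not move this threshold as long as the memory holds $n/\ln n$ examples. Below that size, and down to $n^\delta$, the threshold is of order $n/\mu$.

In the latter range we have not determined the leading constant: our bounds differ by a factor of $e$. We expect $n/(e\mu)$ to be the true threshold when $\mu=o(n/\ln n)$, but reaching it may require a teacher that takes the age of the memorized examples into account.

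Theorem 11 also leaves out unbounded memory sizes below every power of $n$. Some growth condition is needed, since for constant $\mu$ the underlying Markov decision process has polynomial size and can be solved exactly. Finally, it would be interesting to know whether the $\mathcal{PSPACE}$-hardness of Theorem 14 persists for some constant factor greater than one.
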